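\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pf}{\noindent\emph{Proof:} }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Tight Speed Bounds for Online Job Scheduling with General Cost Functions and Unknown Processing Requirements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider online preemptive scheduling when each job has its own delay cost and its length is learned only at its completion. Lengths are at least one time unit. Cost functions are revealed on arrival, are nondecreasing and unbounded, and satisfy $f(\lambda x)\le\lambda^Kf(x)$ for $\lambda\ge1$, as do costs of curvature at most $K$. We determine the order of the speed needed for a constant competitive ratio. On a single machine, we give an $O(\log K)$-speed $6$-competitive algorithm that uses no information about lengths and is compared with the clairvoyant optimum. On unrelated machines, we let costs depend on both the job and the machine, and let the jobs have independent random lengths whose distributions are revealed on arrival. We give an immediate-dispatch nonmigratory algorithm that is $O(K)$-speed $2$-competitive against the best nonmigratory policy that knows everything in advance except the realized lengths. With other parameters it is $(1+\epsilon)$-speed $\epsilon^{-4}(O(K/\epsilon^2))^K$-competitive, which yields a scalable algorithm for stochastic weighted flow time on unrelated machines. No bound depends on the distributions or on the numbers of jobs and machines. Both orders of speed, $\log K$ and $K$, are optimal even for randomized algorithms. The second is optimal among nonmigratory policies even if dispatch may be postponed and all jobs share one convex cost function.
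\end{abstract}

\section{Introduction}
In scheduling with general cost functions, job $j$ is released at time $r_j$ and pays $g_j(C_j)$ if it completes at time $C_j$. The model covers weighted flow time and its $\ell_k$-norms. It also covers mixed populations, in which some jobs lose value slowly and others very quickly. An online scheduler learns of a job only at its release, and it is customary to compensate by giving it faster machines than the offline benchmark \cite{KP}. For arbitrary job-dependent costs, no constant speed gives a constant competitive ratio \cite{IMP}. The question is therefore how the speed must grow with the steepness of the costs.

Etesami \cite{Ete} measured steepness by the curvature $K=1+\sup (t-r_j)g_j''(t)/g_j'(t)$. For a single machine he obtained a constant ratio at speed $O(K)$, under a structural assumption called monotone substitution. For unrelated machines and convex costs he obtained ratio $O(\theta)$ at speed $O(K\theta)$. Here $\theta$ is a second curvature parameter, which is at least $(2^K-1)/K$ for the cost $t^K$. Both algorithms need the exact length of every job. He asked whether the theory extends to random lengths, and whether the dependence on curvature has a matching lower bound.

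We answer both questions, for unbounded costs and lengths of at least one time unit. On a single machine, neither lengths nor distributions are needed, and the right speed is $\Theta(\log K)$. On unrelated machines, a nonmigratory scheduler must know something about lengths, since a job may be short on one machine and arbitrarily long on another. We show that distributions suffice when jobs are independent, and that the right speed is $\Theta(K)$. The benchmark there is the best nonmigratory policy that chooses each job's machine without seeing its length. Against this benchmark, speed $1+\epsilon$ already gives a ratio that depends only on $K$ and $\epsilon$, however variable the lengths are.

Both algorithms put prices on machine time. The single-machine algorithm groups jobs by age and gives each group a work budget. Only $O(\log K)$ age groups can jointly overload the machine without driving the price up by a factor $2^K$, and such a price pays for the resulting delay. The algorithm for unrelated machines dispatches jobs using a deterministic fluid model. It converts each length distribution into a priority that falls with attained service. A queueing inequality then bounds the cost of the random system by that of the fluid model.

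\subsection{Related Work}
For known lengths, scalable algorithms on unrelated machines exist for weighted flow time \cite{CGKM} and its $\ell_k$-norms \cite{IM,AGK}. The ratio in \cite{AGK} is $O(k/\epsilon^{2+1/k})$ at speed $1+\epsilon$. On one machine, speed $2+\epsilon$ suffices when all costs are multiples of one function of the flow time \cite{IMP}. For the offline problem with job-dependent costs, see \cite{BP,ARW}.

Without knowledge of lengths, constant ratios at constant speed are known on one machine for flow time \cite{KP} and for multiples of a common convex or concave function \cite{FIKM,IMP}. Job-dependent concave costs are treated by rate allocation in \cite{ALT}. On unrelated machines and more general polytopes, the nonclairvoyant algorithms of \cite{IKMP,JLZ,MP} address linear objectives and may move jobs between machines.

For random lengths on unrelated machines, the closest work is that of Gupta, Moseley, Uetz and Xie \cite{GMUX}, following the offline results of \cite{SSU}. They minimize weighted completion time without preemption, and their ratio grows with the coefficient of variation. For preemptive weighted completion time on identical machines, a distribution-free ratio is given in \cite{MV}. The generalized $c\mu$ rule \cite{VM} handles class-dependent convex costs in heavy traffic. We know of no earlier distribution-free guarantee for nonmigratory stochastic flow time on unrelated machines, even with linear costs.

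Several of our ingredients are borrowed. Greedy dispatch with dual fitting comes from \cite{AGK}, and its use with expected lengths from \cite{GMUX}. Prices with one variable per machine and time are used for general costs in \cite{Ete}. Priorities that depend on attained service are classical \cite{Sev,KP,FIKM}. Lemma~\ref{fluct} is a drift argument in the style of \cite{Haj}, and Lemmas~\ref{maximal} and~\ref{finance} use Hardy--Littlewood covering arguments. Our lower bounds adapt the nested instances of \cite{Chr,IMP} and the halving adversary of \cite{ANR}. That adversary already gives a linear bound for immediate dispatch with known lengths \cite{Awe}.

\subsection{Organization and Contributions}
Section~\ref{model} defines the two problems and states two queueing lemmas, which are proved in the Appendix. Section~\ref{single} treats the single machine and Section~\ref{unrelated} treats unrelated machines. Section~\ref{lower} proves the lower bounds, and Section~\ref{concl} lists open questions. Table~\ref{tab} compares our results with \cite{Ete}. Our absolute constants are large and have not been optimized, so the comparison is asymptotic in $K$.

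\begin{table}[t]
\centering\small
\caption{Preemptive nonmigratory scheduling with job-dependent costs. Our results, in bold, are for the model of Section~\ref{model}.}\label{tab}
\medskip
\begin{tabular}{|l|l|c|c|l|}
\hline
Machines & Lengths & Speed & Ratio & Reference\\ \hline
Single & known & $O(K)$ & $O(1)$ & \cite{Ete}, monotone substitute costs\\
\textbf{Single} & \textbf{unknown} & $\boldsymbol{\Theta(\log K)}$ & $\boldsymbol{6}$ & Theorems~\ref{thm1} and~\ref{thm3}\\ \hline
Unrelated & known & $O(K\theta)$ & $O(\theta)$ & \cite{Ete}, convex costs\\
\textbf{Unrelated} & \textbf{stochastic} & $\boldsymbol{\Theta(K)}$ & $\boldsymbol{2}$ & Theorems~\ref{thm2} and~\ref{thm4}\\
\textbf{Unrelated} & \textbf{stochastic} & $\boldsymbol{1+\epsilon}$ & $\boldsymbol{\epsilon^{-4}(O(K/\epsilon^2))^K}$ & Theorem~\ref{thm2}\\ \hline
\end{tabular}
\end{table}

\section{Problem Formulation and Preliminary Results}\label{model}
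Finitely many jobs are released at times $0\le r_1\le r_2\le\cdots$. Job $j$ has a nonempty set of eligible machines. On an eligible machine $i$ it has a length $V_{ij}\ge1$ and pays $g_{ij}(C_j)=f_{ij}(F_j)$, where $F_j=C_j-r_j$ is its flow time. A machine of speed $s$ performs $s$ units of work per unit of time, on one job at a time. Preemption is free, but each job is processed on only one machine. The scheduler sees the cost functions of a job at its release and learns its length at its completion. The objective is the total cost.

\begin{definition}
A function $f:(0,\infty)\to(0,\infty)$ has \emph{growth $K$} if it is nondecreasing and unbounded, and $f(\lambda x)\le\lambda^Kf(x)$ for all $x>0$ and $\lambda\ge1$.
\end{definition}

We assume that all costs have growth $K$ for a known $K\ge1$. Such functions are continuous, and $f(x)/x^K$ is nonincreasing. They need not be convex or differentiable.

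\begin{remark}
Suppose that $f(0)=0$, $f'>0$ on $(0,\infty)$, and $1+xf''(x)/f'(x)\le K$. Then $f'(x)/x^{K-1}$ is nonincreasing, so $f(\lambda x)=\int_0^x\lambda f'(\lambda y)\,dy\le\lambda^Kf(x)$. Thus every unbounded cost of curvature at most $K$ in the sense of \cite{Ete} has growth $K$.
\end{remark}

We study the following versions of the problems called GICS and GICU in \cite{Ete}.

\smallskip\noindent\textbf{NGICS (nonclairvoyant, single machine).} The lengths, written $v_j$, are arbitrary and hidden. The benchmark is the best unit-speed schedule for the actual lengths.

\smallskip\noindent\textbf{SGICU (stochastic, unrelated machines).} Release times, eligible sets, costs and distributions are fixed in advance and revealed online. The random vectors $V_j=(V_{ij})_i$ are independent across jobs, and $\E f_{ij}(V_{ij})<\infty$ for each eligible pair. The benchmark is any unit-speed nonmigratory policy that knows the whole instance except the realized lengths. It may be adaptive and randomized, and it may even see a job's length once it has chosen the job's machine $i^*(j)$. We use only that $i^*(j)$ is independent of $V_j$.

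\smallskip
In both problems, $\OPT$ is the benchmark's expected cost, $F_j^*$ is its flow time for job $j$, and $x_j^*(t)$ is the rate at which it processes $j$. An algorithm is \emph{$s$-speed $c$-competitive} if its expected cost at speed $s$ is at most $c\,\OPT$.

\subsection{Two Queueing Lemmas}
Suppose that amounts $y_j\ge0$ arrive at the times $r_j$ to a server of rate $\nu$. The \emph{backlog} is
\[
z(t)=\sup_{t'\le t}\Big(\sum_{j:\,r_j\in[t',t]}y_j-\nu(t-t')\Big).
\]
Let $z_j$ be the backlog at $r_j$ due to the arrivals $1,\dots,j-1$. Between arrivals, $z^{K+1}$ decreases at rate $(K+1)\nu z^K$. Hence
\begin{equation}\label{area}
\nu\int_0^\infty z(t)^Kdt=\sum_j\frac{(z_j+y_j)^{K+1}-z_j^{K+1}}{K+1}\le\sum_jy_j(z_j+y_j)^K.
\end{equation}
The first lemma compares a random queue with its fluid version.

\begin{lemma}\label{fluct}
Let $Y_j\in[0,\bar y_j]$ be independent with means $y_j$, and let $\eta\in(0,1]$. Let $z$ be the backlog of the $y_j$ at rate $\nu$, and let $Z$ be the backlog of the $Y_j$ at rate $(1+2\eta)\nu$. Then
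\[
\nu\,\E\int_0^\infty Z^Kdt\le4^K\nu\int_0^\infty z^Kdt+\frac1\eta\sum_jy_j\Big(\frac{18K\bar y_j}{\eta}\Big)^K.
\]
\end{lemma}

The second lemma will bound the delays that later arrivals cause.

\begin{lemma}\label{maximal}
Let $Z$ be the backlog of any amounts $Y_j$ at rate $\nu'$. Let $\sigma>0$ and $T(r)=\sup\{x\ge0:Z(r+x)\ge\sigma x\}$. Then
\[
\sum_jY_jT(r_j)^K\le2\Big(1+\frac{\nu'}\sigma\Big)\Big(\frac2\sigma\Big)^K\nu'\int_0^\infty Z^Kdt.
\]
\end{lemma}

\section{A Competitive Online Algorithm for the NGICS Problem}\label{single}
Round $K$ up to an integer, and rescale time so that $v_j\ge3$ for all $j$. Put
\[
A=256,\qquad G=\lceil\log_2(K+4)\rceil,\qquad M=2^G,\qquad s=A(G+4).
\]
Time is cut into slots $[h/s,(h+1)/s)$. In a slot, the machine gives one unit of work, a \emph{quantum}, to a single job. It idles for the rest of the slot if that job completes. Thus job $j$ needs $\lceil v_j\rceil\le2v_j$ quanta. We locate each quantum at the start of its slot.

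A \emph{window of scale} $k\ge0$ is an interval $[h2^k,(h+1)2^k)$ with integer $h\ge0$. The $k$th window of job $j$ is
\[
I_{jk}=[(h+2)2^k,(h+3)2^k),\qquad h=\lfloor r_j/2^k\rfloor.
\]
It begins after $r_j$, ends by $r_j+3\cdot2^k$, and precedes $I_{j,k+1}$. Let $c_{jk}$ be $f_j(3\cdot2^k)$ rounded up to a power of two. Then $c_{jk}\le c_{j,k+1}\le2^Kc_{jk}$.

The \emph{batch} of a window $I$ of scale $k$ consists of the jobs $j$ that have $I_{jk}=I$, are unfinished when $I$ begins, and satisfy $c_{j,k+1}>c_{jk}$. Such a job \emph{bids} $c_{j,k+1}$. Its \emph{index} is $c_{j,k+1}/(e+1)$, where $e$ is the number of quanta it has received through this batch. Define
\[
\gamma_I=\sum_{j\text{ in the batch of }I}c_{jk},\qquad
\rho_I=\frac1A\sum_{I'\supseteq I}\frac{\gamma_{I'}}{|I'|},
\]
where $I'$ ranges over windows. Both numbers are known when $I$ begins, and the bids in the batch total at most $2^K\gamma_I$. The number $\rho_I$ is an opening price, which will be paid for by the costs of the jobs already waiting.

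\begin{algorithm}[ht]
\caption{An Online Algorithm for the NGICS Problem}\label{alg1}
\textbf{Input:} The release times and cost functions, revealed online.\\
\textbf{Output:} The job to be processed in each slot.

When a window $I$ with a nonempty batch begins, set its \emph{level} to $\ell_I=\lceil\log_2\rho_I\rceil$. At the start $t$ of each slot, do the following for the nonempty batches whose windows contain $t$.
\begin{itemize}
\item Increase $\ell_I$ by one as long as there is a $t'\le t$ such that $[t',t)$ contains at least $A(t-t'+|I|)$ quanta with stamp at least $\ell_I$.
\item Call the batch of $I$ \emph{ready} if it has used fewer than $A|I|$ quanta and has an unfinished job of index at least $2^{\ell_I}$.
\item Take the ready batch of smallest scale. Give the quantum to its unfinished job of largest index, and \emph{stamp} the quantum with the current level of the batch. If no batch is ready, give an unstamped quantum to any released unfinished job.
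\end{itemize}
\end{algorithm}

\noindent\textbf{Time Complexity of Algorithm~\ref{alg1}:} Each job belongs to at most one batch at a time. Given the values of the cost functions, the computation per slot is polynomial in the numbers of jobs and past quanta, so the algorithm is pseudo-polynomial. It leaves no slot empty while a job waits. Hence all jobs finish, and only finitely many batches are nonempty.

\smallskip\noindent\textbf{Setting Dual Variables for Algorithm~\ref{alg1}:} Consider a nonempty batch with window $I$. If it uses all of its $A|I|$ quanta, let $\iota_I$ be the index at which the last one was given. Otherwise let $\iota_I=0$. The \emph{closing price} is $\pi_I=\max\{2^{\ell_I},\iota_I\}$, where $\ell_I$ is the final level. A quantum of this batch with stamp $\ell$ has \emph{value} $\max\{2^\ell,\iota_I\}\le\pi_I$. Let $P$ be the total value of all stamped quanta. For $I=[t,t+|I|)$, let $\hat I=[t-2|I|,t+5|I|]$. Define
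\[
\beta(t)=\max\{\pi_I:\ t\in\hat I,\text{ the batch of $I$ is nonempty}\},
\]
with $\beta(t)=0$ if there is no such $I$. A batch is \emph{starved} if it is ready in every slot of its window.

\begin{lemma}\label{bids}
The quanta that job $j$ receives through a batch have total value at most its bid. If the batch of $I$ is not starved and its job $j$ is unfinished when $I$ ends, then the bid of $j$ is at most $2v_j\pi_I$.
\end{lemma}
\pf Let $b$ be the bid, and suppose that $j$ receives $e\ge1$ quanta through the batch. The last of them is given at index $b/e$. Levels never fall, so $b/e\ge2^\ell$ for the stamp $\ell$ of each of these quanta. The indices served in a batch are nonincreasing, so $b/e\ge\iota_I$. This proves the first claim.

For the second, take a slot in which the batch is not ready. Either its budget is spent, and every remaining index is at most $\iota_I$, or every remaining index is below $2^{\ell_I}$. So $b/(e+1)\le\pi_I$, where $e$ is the count of $j$ at that time. Since $j$ is unfinished, $e+1\le\lceil v_j\rceil\le2v_j$. \eop

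\begin{lemma}\label{finance}
We have $\int\beta(t)\,dt\le\frac{14}A\sum_I\gamma_I+\frac{28}AP$.
\end{lemma}
\pf First consider the windows for which $\pi_I=2^{\lceil\log_2\rho_I\rceil}\le2\rho_I$. Since $I\subseteq I'$ implies $\hat I\subseteq\hat I'$, their contribution to $\beta(t)$ is at most
\[
\frac2A\sum_{I':\,t\in\hat I'}\frac{\gamma_{I'}}{|I'|}.
\]
This function has integral $\frac{14}A\sum_{I'}\gamma_{I'}$.

For each other window, there is an interval $H\supseteq\hat I$ that contains at least $A|H|/7$ quanta of value at least $\pi_I/2$. If $\pi_I=\iota_I$, take $H=\hat I$. Otherwise $\pi_I=2^{\ell+1}$, where the last increase of the level was from $\ell$ and was triggered by some $[t',t)$. Take $H=\hat I\cup[t',t]$, whose length is at most $7|I|+t-t'$.

Fix $\lambda>0$, and let $N(\lambda)$ count the quanta of value greater than $\lambda$. From the intervals $H$ of the windows with $\pi_I>\lambda$, choose a minimal subfamily with the same union. It covers each point at most twice, so the union has length at most $\frac{14}AN(\lambda/2)$. Integrating over $\lambda$ gives $\frac{28}AP$. \eop

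The next lemma is where the logarithm appears.

\begin{lemma}\label{starved}
The bids in all starved batches total at most $P/16$.
\end{lemma}
\pf Let the batch of $I$ be starved, with scale $k$ and initial level $\ell_0$. All $A(G+4)|I|$ slots of $I$ go to batches with windows $I''\subseteq I$. Their stamps are at least $\ell_0$, because $\rho_{I''}\ge\rho_I$. By the budgets, the scales $k,k-1,\dots,k-G+1$ use at most $AG|I|$ of these quanta.

Call a quantum in $I$ \emph{low} if its scale is at most $k-G$ and its stamp is below $\ell_0+M$. We claim that there are at most $3A|I|$ low quanta. If there are any, then $|I|\ge M$. For $\ell_0-1\le\ell<\ell_0+M$, let $t_\ell$ be the end of the last slot that holds a low quantum of stamp at most $\ell$. If there is no such slot, let $t_\ell$ be the start of $I$.

Suppose that $t_\ell>t_{\ell-1}$. Then every low quantum in $[t_{\ell-1},t_\ell)$ has stamp at least $\ell$, and the last one has stamp exactly $\ell$. When that last quantum was given, the test for raising its batch's level failed for $t'=t_{\ell-1}$. Its window has length at most $|I|/M$. So the number of low quanta in $[t_{\ell-1},t_\ell)$ is at most
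\[
A\big(t_\ell-t_{\ell-1}+|I|/M\big)+1\le A\big(t_\ell-t_{\ell-1}+2|I|/M\big).
\]
Summing over the $M$ levels proves the claim.

It follows that at least $A|I|$ quanta in $I$ have stamp at least $\ell_0+M$, and hence value at least $2^M\rho_I$. Charge $\gamma_I/(A|I|)$ to each of $A|I|$ such quanta. The windows that charge a given quantum are nested. If $I$ is the smallest of them, the total charge is at most $\rho_I$, which is at most $2^{-M}$ times the value of the quantum. Thus the starved batches have $\sum\gamma_I\le2^{-M}P$. Their bids total at most $2^{K-M}P\le P/16$. \eop

\begin{theorem}\label{thm1}
For costs of growth $K$, Algorithm~\ref{alg1} is $O(\log(2K))$-speed $6$-competitive for the NGICS problem.
\end{theorem}
\pf Let $k_j$ be the least $k$ such that $j$ is complete by the end of $I_{jk}$, and put $U=\sum_jc_{jk_j}$. The algorithm's cost is at most $U$. Job $j$ joins batches only at scales $k\le k_j$. The numbers $c_{jk}$ at those scales are distinct powers of two, and so are its bids. Hence $\sum_I\gamma_I\le2U$, and Lemma~\ref{finance} gives
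\begin{equation}\label{B}
B:=\int\beta(t)\,dt\le\tfrac7{64}(U+P).
\end{equation}

Let $B_j=\int\beta(t)x_j^*(t)\,dt$, so that $\sum_jB_j\le B$. Call a scale $k$ \emph{early} for $j$ if $6\cdot2^k\le F_j^*$, and \emph{late} otherwise. At an early scale, the bid of $j$ is at most $2f_j(F_j^*)$. At a late scale, $[r_j,r_j+F_j^*]\subseteq\hat I_{jk}$. So if $j$ is in that batch, then $v_j\pi_{I_{jk}}\le B_j$.

We first bound $P$. By Lemma~\ref{bids}, the quanta of $j$ at early scales have total value at most the sum of its early bids, which is at most $4f_j(F_j^*)$. At late scales it receives at most $2v_j$ quanta in all, each of value at most $B_j/v_j$. Therefore
\begin{equation}\label{P}
P\le4\,\OPT+2B.
\end{equation}

We next bound $U$. If $c_{jk_j}=c_{j0}$, then $c_{jk_j}\le2f_j(3)\le2f_j(F_j^*)$. Otherwise, let $k<k_j$ be the last scale with $c_{j,k+1}>c_{jk}$. Job $j$ belongs to the batch of $I_{jk}$, bids $c_{jk_j}$, and is unfinished when the window ends. If $k$ is early, the bid is at most $2f_j(F_j^*)$. If $k$ is late and the batch is not starved, the bid is at most $2B_j$ by Lemma~\ref{bids}. Lemma~\ref{starved} covers the remaining bids. Therefore
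\begin{equation}\label{U}
U\le2\,\OPT+2B+P/16.
\end{equation}
Adding \eqref{P} and \eqref{U} and using \eqref{B} gives $U+P\le6\,\OPT+\frac12(U+P)$, so $U+P\le12\,\OPT$. Now \eqref{B} and \eqref{U} give $U\le2\,\OPT+\frac9{32}(U+P)\le6\,\OPT$. \eop

\begin{example}
Suppose that job $j$ pays $w_jF_j^{\,p_j}$ with its own weight $w_j>0$ and its own exponent $p_j\in(0,K]$. Theorem~\ref{thm1} holds for every realization of the lengths. It therefore also holds in expectation for random lengths with an unknown joint distribution, including correlated ones.
\end{example}

\section{A Competitive Online Algorithm for the SGICU Problem}\label{unrelated}
The algorithm has two parameters, $\eta\in(0,1]$ and $\nu>1+7\eta$. Put
\[
\kappa=1+2K/\eta,\qquad L=(\kappa+1)\nu\le4K\nu/\eta,\qquad\nu'=(1+2\eta)\nu.
\]
The machines run at speed $s=\nu'+2\sigma$ for some $\sigma>0$.

Let $u_0=0$ and $u_a=(1+\eta)^{a-1}$ for $a\ge1$. A length $V$ is in \emph{class} $a$ if $u_{a-1}<V\le u_a$. We then write $\hat V=u_a$, so that $\hat V\le(1+\eta)V$.

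A dispatched job receives priorities $q_1\ge q_2\ge\cdots$ that tend to zero. It has priority $q_a$ while its attained service lies in $[u_{a-1},u_a)$. If job $j$ is on machine $i$, then its work of priority at least $q>0$ is bounded by
\[
Y_{jq}=\min\{\hat V_{ij},u_a\}\quad\text{for }q\in(q_{a+1},q_a],\qquad Y_{jq}=0\quad\text{for }q>q_1.
\]
For each machine $i$ and each $q>0$, the dispatcher keeps the backlog $z_{iq}(t)$ of a fluid queue of rate $\nu$. This queue is fed by the means $y_{jq}=\E Y_{jq}$ of the jobs sent to $i$. The dual price of machine $i$ at time $t$ is
\[
\beta_i(t)=\int_0^\infty z_{iq}(t)^Kdq.
\]

\subsection{Algorithm Design and Analysis}
Fix an arriving job $j$ and an eligible machine $i$, and drop these subscripts. Let $z(q)$ be the fluid backlog at $r_j$ due to jobs $1,\dots,j-1$. It is nonincreasing in $q$. If nothing else arrived, the price after a delay $d$ would be
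\[
\hat\beta(d)=\int_0^\infty\big(z(q)-\nu d\big)_+^Kdq.
\]
Further arrivals only raise it, so $\hat\beta(d)\le\beta_i(r_j+d)$. A job known to be in class $a$ would balance its delay cost against this price:
\begin{equation}\label{h}
h_a=\min_{d\ge u_a/(1+\eta)}\big\{f(d)+u_a\hat\beta(d)\big\}.
\end{equation}
Let $d_a$ be the smallest minimizer, and note that $u_a\le\nu d_a$. Define
\[
p_a=\Pr(\hat V=u_a),\qquad\mu_a=\E\min\{\hat V,u_a\},\qquad\alpha_{ij}=\sum_ap_ah_a.
\]
The priorities are built from the quantities
\begin{equation}\label{delta}
\tau_a=\sup\{q>0:z(q)>\kappa\nu d_a\},\qquad\delta_a=\frac{\eta\,p_af(d_a)}{\mu_a(Ld_a)^K},
\end{equation}
where $\sup\emptyset=0$. Priority $\tau_a$ puts the job ahead of enough of the present backlog to meet its target $d_a$. The increment $\delta_a$ protects it from later arrivals. Set
\begin{equation}\label{q}
q_a=\sup_{b\ge a}\{\tau_b+\delta_a+\cdots+\delta_b\},\qquad\text{so that}\qquad q_a=\max\{q_{a+1},\tau_a\}+\delta_a.
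\end{equation}

\begin{algorithm}[ht]
\caption{An Online Algorithm for the SGICU Problem}\label{alg2}
\textbf{Input:} The release times, cost functions and length distributions, revealed online.\\
\textbf{Output:} A nonmigratory schedule with immediate dispatch.
\begin{itemize}
\item When job $j$ arrives, send it to an eligible machine $i$ that minimizes $\alpha_{ij}$. Let $\alpha_j$ be the minimum.
\item Give the job the priorities \eqref{q}, and add $y_{jq}$ to $z_{iq}$ for every $q>0$.
\item On each machine, always process the job of highest current priority, breaking ties by job number.
\end{itemize}
\end{algorithm}

The dispatcher never looks at the real machines. Hence the assignment, the priorities and the prices are deterministic functions of the instance.

\smallskip\noindent\textbf{Time Complexity of Algorithm~\ref{alg2}:} If lengths are at most $V_{\max}$, only $O(\eta^{-1}\log(2V_{\max}))$ classes matter, and each job adds that many steps to the function $q\mapsto z_{iq}$. A dispatch takes a polynomial number of arithmetic operations and of one-dimensional minimizations \eqref{h}. It uses a distribution only through the numbers $p_a$.

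\smallskip
We measure the effect of job $j$ on its machine by
\begin{equation}\label{D}
D_j=\sum_a\int_{q_{a+1}}^{q_a}\mu_a\big(\max\{z(q),\kappa\nu d_a\}+\nu d_a\big)^Kdq.
\end{equation}
For $q\in(q_{a+1},q_a]$ we have $y_{jq}=\mu_a\le u_a\le\nu d_a$. So $D_j$ bounds the contribution of $j$ to the right side of \eqref{area}, integrated over $q$. Therefore
\begin{equation}\label{price}
\nu\sum_i\int_0^\infty\beta_i(t)\,dt\le\sum_jD_j.
\end{equation}

\begin{lemma}\label{pay}
Algorithm~\ref{alg2} is well defined, and $D_j\le(1+3\eta)\alpha_j<\infty$ for every job $j$.
\end{lemma}
\pf Assume inductively that $\int_0^\infty z(q)^{K+1}dq<\infty$ on every machine. Draining preserves this property. An arrival raises the integral by at most $(K+1)D_j$, which we show to be finite.

Under this assumption, $\hat\beta$ is continuous and nonincreasing on $(0,\infty)$, and $d\hat\beta(d)\le\nu^{-1}\int z^{K+1}dq$. Since $f$ is unbounded, the minimum in \eqref{h} is attained. Choosing $d=V$ there shows that $\alpha_{ij}\le\E[f(V)+\hat V\hat\beta(V)]<\infty$.

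The targets $d_a$ are nondecreasing. Indeed, if $d_{a+1}<d_a$, then both values are feasible for both classes, and $d_{a+1}$ is strictly worse than $d_a$ for class $a$. Since $\hat\beta(d_{a+1})\ge\hat\beta(d_a)$, it is also strictly worse for class $a+1$, a contradiction.

Because $d_a\to\infty$, the finite numbers $\tau_a$ decrease to zero. Also $\sum_a\delta_a<\infty$, because $\mu_a\ge1$ and $f(d)/d^K$ is nonincreasing. Thus the $q_a$ are finite and decrease to zero.

Set $h_0=0$. For $a\ge2$, the value $d_a$ is feasible for class $a-1$. It follows that
\begin{equation}\label{env}
h_a-h_{a-1}\ge(u_a-u_{a-1})\hat\beta(d_a),
\end{equation}
and this inequality is immediate for $a=1$. In words, buying service one class at a time, without knowing the final class, costs at most $h_a$ for a job of class $a$.

Split $(q_{a+1},q_a]$ into
\[
Q_a=(q_{a+1},q_a-\delta_a]\qquad\text{and}\qquad R_a=(q_a-\delta_a,q_a].
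\]
On $R_a$ we have $q>\tau_a$, so $z(q)\le\kappa\nu d_a$. These intervals contribute
\[
\sum_a\delta_a\mu_a(Ld_a)^K=\eta\sum_ap_af(d_a)\le\eta\alpha_j
\]
to $D_j$. In the interior of $Q_a$ we have $q<\tau_a$, so $z(q)>\kappa\nu d_a$. Hence
\[
(z(q)+\nu d_a)^K\le\Big(\frac{\kappa+1}{\kappa-1}\Big)^K(z(q)-\nu d_a)^K\le e^\eta(z(q)-\nu d_b)_+^K\qquad\text{for all }b\le a.
\]
Write $\mu_a=\sum_{b\le a}(u_b-u_{b-1})\Pr(\hat V\ge u_b)$. The intervals $Q_a$ are disjoint, so by \eqref{env} they contribute at most
\[
e^\eta\sum_b(u_b-u_{b-1})\Pr(\hat V\ge u_b)\hat\beta(d_b)
\le e^\eta\sum_b(h_b-h_{b-1})\Pr(\hat V\ge u_b)=e^\eta\alpha_j.
\]
Finally, $e^\eta\le1+2\eta$. \eop

\begin{lemma}\label{dual}
We have $\sum_j\alpha_j\le\big(1-\frac{1+7\eta}\nu\big)^{-1}\OPT$.
\end{lemma}
\pf Consider an outcome in which the benchmark sends job $j$ to machine $i$, and let $a$ be the class of $V_{ij}$. The value $d=F_j^*\ge V_{ij}$ is feasible in \eqref{h}. While the benchmark processes $j$, the price is $\beta_i(t)\ge\hat\beta(t-r_j)\ge\hat\beta(F_j^*)$. Therefore
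\[
h_a\le f_{ij}(F_j^*)+(1+\eta)\int\beta_i(t)x_j^*(t)\,dt.
\]
Since $i^*(j)$ is independent of $V_j$, the left side has expectation $\sum_i\Pr(i^*(j)=i)\alpha_{ij}\ge\alpha_j$. Sum over $j$, and use that the rates on each machine total at most one. By \eqref{price} and Lemma~\ref{pay},
\[
\sum_j\alpha_j\le\OPT+\frac{(1+\eta)(1+3\eta)}\nu\sum_j\alpha_j.
\]
The claim follows from $(1+\eta)(1+3\eta)\le1+7\eta$. \eop

It remains to compare the real schedule with the fluid model.

\begin{lemma}\label{real}
The expected cost of Algorithm~\ref{alg2} is at most
\[
\bigg[\max\Big\{1,\frac\nu\sigma\Big\}^K+\frac{48}{\eta^2}\Big(1+\frac{\nu'}\sigma\Big)\Big(\frac{72K\nu}{\eta\sigma}\Big)^K\bigg]\sum_j\alpha_j.
\]
\end{lemma}
\pf Let $Z_{iq}$ be the backlog at rate $\nu'$ of the random amounts $Y_{jq}$ of the jobs on machine $i$. For a job $j$ on that machine, let $Z_{iq}^{-j}$ be the backlog with $j$ omitted, and put
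\[
T_{jq}=\sup\{x\ge0:Z_{iq}^{-j}(r_j+x)\ge\sigma x\}.
\]
The assignment and the priorities are deterministic, so $T_{jq}$ is independent of $V_j$.

Suppose that $j$ turns out to be in class $a$, and let $q\in R_a$. The priority of $j$ never drops below $q$. Let $t_0\le r_j$ be the earliest time such that machine $i$ processes work of priority at least $q$ throughout $[t_0,C_j)$. Priorities never rise, so all of that work belongs to jobs released in $[t_0,C_j]$. Job $j$ supplies at most $u_a$ of it. Hence
\[
Z_{iq}^{-j}(C_j)\ge(s-\nu')(C_j-t_0)-u_a\ge2\sigma F_j-u_a.
\]
Thus $F_j\le\max\{u_a/\sigma,T_{jq}\}$. Using $u_a\le\nu d_a$ and the growth condition, we get
\[
f(F_j)\le f(d_a)\max\{1,\nu/\sigma\}^K+\frac{f(d_a)}{d_a^K}\,T_{jq}^K.
\]

If $p_a>0$, then $\delta_a>0$, and we average this inequality over $q\in R_a$. By \eqref{delta},
\[
\frac{p_af(d_a)}{\delta_ad_a^K}=\frac{L^K\mu_a}\eta.
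\]
By independence, $\mu_a\E T_{jq}^K=\E[Y_{jq}T_{jq}^K]$ for $q\in R_a$. Summing over the classes gives
\begin{equation}\label{job}
\E f(F_j)\le\max\{1,\nu/\sigma\}^K\alpha_j+\frac{L^K}\eta\int_0^\infty\E[Y_{jq}T_{jq}^K]\,dq.
\end{equation}

Since $Z_{iq}^{-j}\le Z_{iq}$, Lemma~\ref{maximal} applies to each machine, each $q$ and each outcome. It yields
\begin{equation}\label{T}
\sum_j\int_0^\infty\E[Y_{jq}T_{jq}^K]\,dq\le2\Big(1+\frac{\nu'}\sigma\Big)\Big(\frac2\sigma\Big)^K\nu'\sum_i\iint\E Z_{iq}(t)^K\,dt\,dq.
\end{equation}
Now apply Lemma~\ref{fluct} for each $i$ and $q$. For a job with $q\in(q_{a+1},q_a]$, take $\bar y_j=u_a$. Then $18K\bar y_j/\eta\le9\kappa\nu d_a$. By \eqref{D}, \eqref{price} and $\nu'\le3\nu$,
\begin{equation}\label{Z}
\nu'\sum_i\iint\E Z_{iq}(t)^K\,dt\,dq\le3\Big(4^K+\frac{9^K}\eta\Big)\sum_jD_j\le\frac{6\cdot9^K}\eta\sum_jD_j.
\end{equation}
Combine \eqref{job}--\eqref{Z} with $D_j\le4\alpha_j$ and $L\le4K\nu/\eta$. \eop

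\begin{theorem}\label{thm2}
For costs of growth $K$, suitable parameters make Algorithm~\ref{alg2}
\begin{enumerate}
\item[(a)] $O(K)$-speed $2$-competitive for the SGICU problem;
\item[(b)] $(1+\epsilon)$-speed $\epsilon^{-4}(cK/\epsilon^2)^K$-competitive for the SGICU problem, for any given $\epsilon\in(0,1]$, where $c$ is an absolute constant.
\end{enumerate}
\end{theorem}
\pf We multiply the bounds of Lemmas~\ref{dual} and~\ref{real}.

For (a), take $\eta=1$, $\nu=24$ and $\sigma=5\cdot10^5K$. The two factors are at most $3/2$ and $4/3$.

For (b), take $\eta=\epsilon/28$ and $\nu=1+8\eta$. Then $\nu'+2\eta\le1+\epsilon$, so speed $1+\epsilon$ corresponds to some $\sigma\ge\eta$. The first factor is $\nu/\eta$, and the second is at most $\eta^{-3}(O(K/\eta^2))^K$. \eop

\begin{example}
For the expected weighted flow time $\E\sum_jw_{i(j)j}F_j$, where $i(j)$ is the machine of job $j$, Algorithm~\ref{alg2} is $(1+\epsilon)$-speed $O(\epsilon^{-6})$-competitive. It needs only finite means, and variances may be infinite. For $(\E\sum_jw_{i(j)j}F_j^k)^{1/k}$ with finite $k$th moments, its ratio is $O(k/\epsilon^{2+4/k})$. This has the same dependence on $k$ as the bound of \cite{AGK} for known lengths.
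\end{example}

\section{Matching Lower Bounds on the Speed}\label{lower}
Both constructions use smooth convex costs of curvature at most $K$, and both allow the online algorithm to randomize. The first does not impose the monotone substitute condition of \cite{Ete}.

\begin{theorem}\label{thm3}
Let $1\le s\le\frac18\log_2K$. On a single machine, every online algorithm of speed $s$ has competitive ratio at least $2^{\sqrt K/2}/(96K^3)$, even if it is told the lengths on arrival.
\end{theorem}
\pf Let $\phi(x)=\int_0^x y^{K-1}/(1+y^{K-1})\,dy$. This function is convex and unbounded, and its curvature is at most $K$. It satisfies
\[
\phi(x)\le x,\qquad\phi(1/2)\le2^{-K}/K,\qquad\phi(1)\ge1/(2K).
\]
Put $D=\lfloor4s\rfloor+1$, $N=2^D\le2\sqrt K$ and $R=2^{K/N}$. For each $k\in\{0,\dots,D-1\}$ and each multiple $r$ of $2^k$ in $[0,N)$, release a job at time $r$. It has length $2^k/4$, due date $d=r+2^k$ and cost $f(x)=R^d\phi(x/2^k)$. Rescaling time by $4$ makes all lengths at least one.

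The total length is $DN/4>sN$, so some job always misses its due date. Hence there is a $T\in\{1,\dots,N\}$ such that a job due at $T$ is late with probability at least $1/N$. Delete all jobs released at or after $T$. The algorithm behaves as before until time $T$, so its expected cost on the truncated instance is at least $R^T/(2KN)$.

Offline, give precedence to the jobs with $r<T\le d$, and run them shortest first. There is at most one for each $k$, and it has flow time less than $2^k/2$. Together they cost at most $DR^N2^{-K}/K\le1$. The other jobs number fewer than $2N$, are due by $T-1$, and finish by time $N+DN/4\le N^2$. Thus $\OPT\le3N^3R^{T-1}$. The ratio is at least $R/(6KN^4)$, which gives the stated bound. \eop

The next construction shows that random lengths can force a policy to dispatch at once. Almost every job is very short, so waiting before starting it is expensive. Starting it also fixes its machine in the rare event that it is long.

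\begin{theorem}\label{thm4}
Let $K$ be an integer and $1\le s\le K/200$. Every online nonmigratory policy of speed $s$ for the SGICU problem has competitive ratio at least $3^K/(64K^2)$. This holds even if the policy may adapt and postpone dispatch, all jobs have the same cost function and the same length distribution, and each job has the same length on all of its eligible machines.
\end{theorem}
\pf Put $n=64^K$, $H=n^2$, $\mu=2K$ and $f(x)=x+H(x/H)^K$. Each job has length $1+H/\mu$ with probability $\mu/n$, and length $1$ otherwise.

Let $S_1$ be a set of $2^K$ machines, and let $S_{d+1}$ be a uniformly random half of $S_d$ for $d=1,\dots,K$. Write $S_{K+1}=\{i_0\}$. Round $d\le K$ is released at time $(d-1)H/K$. It consists of $n|S_d|/2$ jobs that are eligible on $S_d$.

The benchmark knows the sets. It sends $n$ jobs of round $d$ to each machine of $S_d\setminus S_{d+1}$. Each machine gives one unit of work to each of its jobs and then finishes the long ones. Its short jobs cost at most $nf(n)\le2H$. The number $X$ of its long jobs is binomial with mean $\mu$, and each has flow time at most $H(1+X/\mu)$. Their expected cost is at most
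\[
2H\mu\,\E(1+X/\mu)^{K+1}\le2H\mu\,\E e^{(K+1)X/\mu}\le4KHe^{2K+2}.
\]
Here we used $\E e^{tX}\le e^{\mu(e^t-1)}\le e^{2t\mu}$ for $0\le t\le1$. Summing over the machines gives $\OPT\le32K\cdot15^KH$ for every choice of the sets.

Call a job of round $d$ \emph{prompt} if the online policy starts it before time $dH/K$. Every other job costs at least $H/K$. If the expected number of jobs that are not prompt is at least $n/2$, the expected cost is therefore at least $64^KH/(2K)$.

Otherwise, round $d$ has at least $n|S_d|/4$ prompt jobs in expectation. Given the history before time $dH/K$, the machine $i_0$ is uniform on $S_d$. So at least $n/4$ jobs of each round are started promptly on $i_0$, in expectation. The event that a job is started promptly on $i_0$ is independent of that job's length, whose mean exceeds $H/n$. Hence the total length $W$ assigned to $i_0$ satisfies $\E W\ge KH/4$. All releases precede time $H$, so some job on $i_0$ has flow time at least $W/s-H$. By Jensen's inequality, the expected cost is at least
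\[
H\Big(\frac K{4s}-1\Big)^K\ge49^KH.
\]

In both cases the expected cost is at least $49^KH/(2K)$ on average over the sets, and hence for some fixed choice of them. Dividing by the bound on $\OPT$ proves the theorem. \eop

In particular, for fixed $\epsilon$ the exponential dependence on $K$ in Theorem~\ref{thm2}(b) cannot be avoided.

\section{Conclusions and Future Directions}\label{concl}
For costs of growth $K$, a constant competitive ratio requires speed $\Theta(\log K)$ on a single machine with hidden lengths. It requires speed $\Theta(K)$ on unrelated machines with independent random lengths and no migration. In the second setting, a dispatcher that receives no feedback from the machines attains the optimal order.

Several questions remain. We have not determined the leading constants or the best dependence on $\epsilon$ in Theorem~\ref{thm2}(b). The proof of Theorem~\ref{thm4} relies on the ban on migration, so the speed needed for random lengths when both the algorithm and the benchmark may migrate is not settled here. It would also be useful to know how much dependence between jobs Algorithm~\ref{alg2} can tolerate.

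\section*{Appendix}
\noindent\textbf{\emph{Proof of Lemma~\ref{fluct}:}} Let $w=Z-(1+\eta)z$ and $\psi(w)=w_+^{K+1}/(K+1)$. Between arrivals, $w$ decreases at rate at least $\eta\nu$ whenever it is positive. It starts and ends at zero. So $\eta\nu\int w_+^Kdt$ is at most the sum of the jumps of $\psi(w)$ at the arrivals.

Condition on the arrivals before $j$, and let $w$ be the value just before $j$ is added. View the jump as a decrease by $(1+\eta)y_j\le2\bar y_j$, followed by an increase by $Y_j\le\bar y_j$. By convexity, the expected change of $\psi$ is at most
\[
y_j(w+\bar y_j)_+^K-(1+\eta)y_j(w-2\bar y_j)_+^K.
\]
If $w\ge(2+6K/\eta)\bar y_j$, this is nonpositive, because $(1+\frac\eta{2K})^K\le1+\eta$. Otherwise it is at most $y_j(9K\bar y_j/\eta)^K$. Therefore
\[
\eta\nu\,\E\int_0^\infty w_+^Kdt\le\sum_jy_j(9K\bar y_j/\eta)^K.
\]
Finally, $Z\le2z+w_+$ gives $Z^K\le4^Kz^K+2^Kw_+^K$. \eop

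\noindent\textbf{\emph{Proof of Lemma~\ref{maximal}:}} Fix $x>0$, and let $w=\sigma x/2$. The set $E_w=\{t:Z(t)>w\}$ is a finite union of maximal intervals $[t_1,t_2)$, each with $Z(t_2)=w$.

Suppose that $T(r_j)>x$. Then $Z(r_j+x')\ge\sigma x'>2w$ for some $x'>x$. Let $[t_1,t_2)$ be the interval of $E_w$ that contains $r_j+x'$, and let $\Lambda$ be its length. The backlog falls at rate at most $\nu'$, so
\[
\nu'\Lambda\ge\sigma x'-w\ge\sigma x'/2\ge w.
\]
In particular, $r_j\in[t_1-2\nu'\Lambda/\sigma,\,t_2]$. Since $Z(t_2)=w$, the total amount that arrives in this extended interval is at most
\[
\nu'(1+2\nu'/\sigma)\Lambda+w\le2(1+\nu'/\sigma)\nu'\Lambda.
\]
Summing over the intervals of $E_w$ that arise in this way, we get
\[
\sum_{j:\,T(r_j)>x}Y_j\le2(1+\nu'/\sigma)\,\nu'\,\big|\{t:Z(t)>\sigma x/2\}\big|.
\]
Multiply by $Kx^{K-1}$ and integrate over $x>0$. \eop

\end{document}
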